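\documentclass[12pt, reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fs}{\mathfrak{s}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title[When a Chronometer Determines the Analytic Structure]{When a Left-Invariant Chronometer Determines the Analytic Structure of a Lie Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A left-invariant intrinsic chronometer on a connected Lie group comes from a convex cone and an anti-norm in the Lie algebra. We ask whether the chronometer, or merely its causal order, determines these data and the analytic structure after the multiplication and the topology are forgotten. We prove that all order isomorphisms are real-analytic, and that the order automorphisms form a Lie group, unless the cone satisfies an explicit algebraic condition that makes the order locally a product with a line. The cone may have any shape and any dimension. Likewise, all isometries are analytic unless the chronometer is locally a product with a null line, which never happens for an anti-norm vanishing on the boundary of its cone. For simply connected nilpotent groups both criteria are necessary and sufficient. The proofs use Bony's invariance theorem, a blow-up of the causal relation as a set of finite perimeter, and the Montgomery--Zippin theorem.
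\end{abstract}

\maketitle

\section{Introduction}

A left-invariant distance inducing the topology of a connected Lie group determines the analytic structure of the group: isometries between such groups are real-analytic. This was proved by V.~Kivioja and E.~Le Donne~\cite{KL}, following E.~Le Donne and A.~Ottazzi~\cite{LO}. Isometries are equicontinuous, so they form a locally compact group, and the solution of Hilbert's fifth problem applies.

R.\,G.~Beden~\cite{Be} recently obtained a Lorentzian version of V.\,N.~Berestovskii's description~\cite{Ber} of left-invariant intrinsic metrics. He showed that left-invariant intrinsic chronometers $\tau$ on a connected Lie group $G$ correspond to pairs $(C,\nu)$, where $C$ is a suitable convex cone in the Lie algebra $L$ and $\nu$ is an anti-norm on $C$. His formulas recover $C$ and $\nu$ from the values of $\tau$ along one-parameter subgroups. This raises the following question. \emph{Does $\tau$, as a function of pairs of points of an abstract set, determine the analytic manifold $G$ with its cone field and anti-norm? Does the order $\tau(x,y)\ge0$ already determine the manifold and the cone field?}

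Two classical theories answer special cases. For vector spaces, A.\,D.~Alexandrov~\cite{Al} proved that order isomorphisms are affine unless the cone has a ray as a direct summand; see also~\cite{Ze, NS, AS}. For smooth Lorentzian metrics there are the theorems of S.\,W.~Hawking, A.\,R.~King and P.\,J.~McCarthy~\cite{HKM} and D.~Malament~\cite{Ma}. Beyond these, orders on particular noncommutative groups were studied by A.\,K.~Guts~\cite{Gu} and A.\,V.~Levichev~\cite{Le}, and M.~Braun~\cite{Br} has treated bi-Lipschitz isometries of H\"older Lorentzian metrics. In sub-Lorentzian geometry, smoothness of isometries is usually assumed~\cite{GMW, BPZ}. We know of no result covering arbitrary cones on arbitrary groups. In that generality there are neither parallel lines, on which the first theory rests, nor a flow of light rays, on which the second rests. The metric argument also fails, because isometries of a chronometer need not be equicontinuous.

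In this paper we show that there is only one obstruction. Call a vector $v\in C$ \emph{splitting} if there is a subalgebra $\fh\subset L$ such that
\begin{equation}\label{eq:split}
\begin{gathered}
L=\R v\oplus\fh,\qquad C=\R_+v+(C\cap\fh),\\
\Ad(\exp tv)(C+\R v)=C+\R v\quad(t\in\R).
\end{gathered}
\end{equation}
The main Theorem~\ref{thm:main} states that, in the absence of splitting vectors, all order isomorphisms are analytic and the order automorphisms form a Lie group. Theorem~\ref{thm:iso} is the corresponding statement for isometries. The converse Theorem~\ref{thm:conv} shows that a splitting vector makes the order a local product and produces nondifferentiable local isomorphisms. These are global when $G$ is simply connected and nilpotent. For $G=\R^n$, condition~\eqref{eq:split} is exactly Alexandrov's exception.

\vspace{1ex}
\noindent\textbf{Geometric idea of the proof.}
We show that the group of order automorphisms is locally compact. First, a point is almost determined by the traces of its future and past on a neighboring open set. Hence convergence of automorphisms spreads from one open set to all of $G$. Second, if automorphisms near the identity are not equicontinuous, their limits have jumps. Magnifying a nearly largest jump gives a correspondence on a Carnot group at bounded distance from the identity. Distant light cones look like half-spaces there, and this forces the jump to point along rays that are direct summands of $C$. A comparison at larger scales shows that one of these rays satisfies~\eqref{eq:split}.

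\section{Local Properties of the Order and Known Results}

Throughout, $G$ is a connected Lie group with identity $e$ and Lie algebra $L$. We fix a Euclidean norm on $L$, and write $\dist$ for the resulting left-invariant Riemannian distance and $B(x,r)$ for its closed balls. The local inverse of $\exp$ is $\log$. Elements of $L$ are regarded as left-invariant vector fields, and $\R_+=[0,\infty)$.

Let $C\neq\{0\}$ be a closed pointed convex cone whose span $L_0$ generates $L$. An absolutely continuous curve is \emph{admissible} if its control (its velocity translated to $e$) lies in $C$ almost everywhere. Write $x\le y$ if an admissible curve leads from $x$ to $y$, and put
\[
S=\{x: e\le x\},\quad J(p,q)=\{x:p\le x\le q\},\quad x\ll y\iff x^{-1}y\in\Int S.
\]
We call $C$ \emph{causal} if it satisfies the chronological condition of~\cite{Be}: admissible curves with both ends sufficiently near $e$ stay in any prescribed neighborhood of $e$.

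An \emph{anti-norm} is a nonzero, upper semicontinuous, concave, positively homogeneous function $\nu:C\to\R_+$. The length of an admissible curve with control $u$ is $\int\nu(u)$. Let $\tau(x,y)$ be the supremum of the lengths of admissible curves from $x$ to $y$, with $\sup\varnothing=-\infty$. By~\cite[Theorems 4.1 and 5.3]{Be}, the functions $\tau$ obtained from causal cones are exactly the left-invariant intrinsic chronometers; we simply call them \emph{chronometers}. Every causal cone occurs, since it carries a linear anti-norm.

\begin{lemma}\label{lem:basic}
Let $C$ be causal.
\begin{enumerate}
\item The relation $\le$ is a partial order and is closed near $(e,e)$. For $p,q$ near $e$ the sets $J(p,q)$ are compact, and they shrink to $e$ as $p,q\to e$.
\item Each of $x\le y\ll z$ and $x\ll y\le z$ implies $x\ll z$. The set $\Int S$ is dense in $S$, and the sets $\{x:p\ll x\ll q\}$ form a base of the topology.
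\item For $y\in S$ near $e$, the distance from $\log y$ to $C$ is $O(|\log y|^2)$.
\item A continuous nondecreasing curve is a monotone reparametrization of an admissible curve. The length of the latter is the infimum of $\sum\tau(x_{i-1},x_i)$ over partitions of the curve.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (1) and (4), and the inclusion $e\in\overline{\Int S}$, are established in the proofs of the two theorems just cited. Part (2) follows, because $\Int S$ is an ideal of the semigroup $S$. It is also shown there that an admissible curve $\exp z(t)$ from $e$ to $y$ has $\int|u|=O(|\log y|)$. Since $\dot z=u+O(|z||u|)$, we obtain (3).
\end{proof}

We shall use four published results.

\smallskip
\noindent\textbf{Krener's theorem}~\cite{Kr}. If a cone generates the Lie algebra of a Lie group, then there are $u_1,\dots,u_k$ in the cone and arbitrarily small $t_i>0$ at which the map $(t_i)\mapsto\exp(t_1u_1)\cdots\exp(t_ku_k)$ is a submersion.

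\smallskip
\noindent\textbf{Bony's theorem}~\cite[Th\'eor\`eme 2.1]{Bo}. Let $F$ be a closed subset of a manifold. A \emph{normal} to $F$ at $z\in F$ is a covector $d\varphi_z\ne0$, where $\varphi$ is smooth near $z$, $\varphi(z)=0$ and $\varphi\le0$ on $F$ near $z$. If a smooth vector field is annihilated by all normals, then its integral curves that meet $F$ lie in $F$.

\smallskip
\noindent\textbf{The Ambrosio--Kleiner--Le Donne theorem}~\cite[Theorem 1.2]{AKL}. Let $E$ be a set of locally finite perimeter in a Carnot group with dilations $\delta_\lambda$. This means that the derivatives of $1_E$ along the first layer form a vector measure $\mathbf n\,|D1_E|$. Then for $|D1_E|$-almost every $x$ there are $\lambda_k\to\infty$ such that $\delta_{\lambda_k}(x^{-1}E)$ converges locally in measure to the half-space $\{y:\langle\mathbf n(x),\pi(y)\rangle\ge0\}$, where $\pi$ is the projection to the first layer. The identification of the normal is due to~\cite{FSSC}.

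\smallskip
\noindent\textbf{The Montgomery--Zippin theorem} (\cite{MZ}; see~\cite[Theorem B]{HK}). A second countable locally compact group acting continuously, faithfully and transitively on a connected manifold is a Lie group.

\section{Basic Definitions}

\begin{definition}
Let $(G,\tau)$ and $(G',\tau')$ be groups with chronometers. A bijection $f:G\to G'$ is an \emph{order isomorphism} if $x\le y\iff f(x)\le f(y)$. It is an \emph{isometry} if $\tau'(f(x),f(y))=\tau(x,y)$ for all $x,y$. No continuity is assumed.
\end{definition}

\begin{definition}
A vector $v\in C$ is a \emph{summand} if there is a linear form $\ell_v$ on $L_0$ such that $\ell_v(v)=1$ and, for all $u\in C$, we have $\ell_v(u)\ge0$ and $u-\ell_v(u)v\in C$. A summand is \emph{characteristic} if $[v,L_0]\subset L_0$.
\end{definition}

For a summand, $C=\R_+v+C_v$ with $C_v=C\cap\ker\ell_v$. The ray $\R_+v$ is extreme, and the other extreme rays span $\ker\ell_v$. So $\ell_v$ is unique, and the summands of unit length are linearly independent.

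For a subspace $E\subset L$ put $E^1=E$ and $E^{k+1}=E^k+[E,E^k]$. If $v$ is characteristic and $E=\ker\ell_v$, induction on $k$ gives
\begin{equation}\label{eq:filt}
[v,L_0^k]\subset L_0^k,\qquad L_0^k=E^k+\R v.
\end{equation}
Hence the subalgebra $\fh_v$ generated by $C_v$ is either $L$ or a complement to $\R v$.

\begin{definition}
A characteristic summand $v$ is \emph{integrable} if $\fh_v\ne L$.
\end{definition}

Thus $v$ is splitting if and only if it is integrable and $\Ad(\exp\R v)$ preserves $C+\R v$.

An integrable summand has \emph{adapted coordinates} $(t,m)\in I\times M$ near $e=(0,0)$, where $I$ is an interval and $M$ is a ball. The level sets of $t$, called \emph{plaques}, are the local leaves of the left-invariant distribution $\fh_v$. The level sets of $m$ are integral curves of $v$, and $t$ increases along them. Then $t$ is nondecreasing on admissible curves. We take the box $I\times M$ so small that admissible curves joining its points stay in a larger such box.

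\section{Main Theorem}

\begin{theorem}\label{thm:main}
Let $(G,\tau)$ be a connected Lie group with a chronometer whose cone $C$ has no splitting vector. Then the group $\Gamma=\Aut(G,\le)$ of order automorphisms, with the compact-open topology, is a finite-dimensional Lie group acting analytically on $G$. Every order isomorphism of $G$ onto a connected Lie group with a chronometer is a real-analytic diffeomorphism carrying one cone field onto the other.
\end{theorem}

\begin{proof}
The hypothesis on $C$ is used only in Lemmas~\ref{lem:prop} and~\ref{lem:equi}. We begin by recovering the topology.

\begin{lemma}\label{lem:cont}
Every order isomorphism $f:G\to G'$ is a homeomorphism.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cont}]
The semigroup $S$ is generated by its intersection with a small compact neighborhood of $e$. Hence all sets $J(p,q)$ are $\sigma$-compact. Cover $G'$ by countably many sets $J'=J(p',q')$ so small that each is compact and the order on it is closed. Their preimages are $\sigma$-compact. By Baire's theorem, every nonempty open subset of $G$ contains a nonempty open set $O$ that is mapped into one such $J'$.

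Let $y\in O$, and take $p_k\to y$ in $O$ with $p_k\ll p_{k+1}\ll y$. An accumulation point $z$ of $f(p_k)$ satisfies $f(p_k)\le z\le f(y)$ for all $k$. Thus $f^{-1}(z)\in\bigcap J(p_k,y)=\{y\}$, and $f(p_k)\to f(y)$. Likewise $f(q_k)\to f(y)$ for a sequence $q_k\gg y$ decreasing to $y$. The sets $J(p_k,q_k)$ are neighborhoods of $y$ whose images shrink to $f(y)$. So $f$ is continuous on $O$.

The same applies to $f^{-1}$. By invariance of domain, $\dim G=\dim G'$, and $f^{\pm1}$ take sets with interior points to sets with interior points. But $x\ll y$ holds exactly when $J(x,y)$ has an interior point. Therefore $f^{\pm1}$ preserve $\ll$, and Lemma~\ref{lem:basic}(2) finishes the proof.
\end{proof}

Thus $\Gamma$ is a second countable topological group containing the left translations. Next we show that an integrable summand gives the light cone a flat face.

\begin{lemma}\label{lem:wall}
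Let $v$ be integrable, with adapted coordinates $(t,m)$.
\begin{enumerate}
\item Every neighborhood of $0\in M$ contains a nonempty open set $M_0$ such that, for all $x$ near $e$ and all $z\in I\times M_0$, we have $x\le z\iff t(x)\le t(z)$. In particular, $t(x)=t(z)$ if and only if $x\le z$ and $x\not\ll z$.
\item On a fixed neighborhood of $e$, all $f\in\Gamma$ close to the identity map plaques into plaques.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:wall}]
By Krener's theorem for $C_v\subset\fh_v$, the set $S$ contains a nonempty open subset $W$ of the plaque of $e$, as near $e$ as we wish. For $x$ near $e$, the set $xW$ contains $\{t(x)\}\times M_0$ for a fixed nonempty open $M_0\subset m(W)$. Moving further along $v$, we reach all $z\in I\times M_0$ with $t(z)\ge t(x)$. The converse implication is the monotonicity of $t$.

For (2), fix $m_0\in M_0$. If $t(x)=t(\tilde x)$ and $z=(t(x),m_0)$, then (1) gives $t(fx)=t(fz)=t(f\tilde x)$.
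\end{proof}

We now determine how far a point is fixed by the traces of its future and past.

\begin{lemma}\label{lem:trace}
Let $\varphi$ be smooth on a small open neighborhood of $e$, with $\varphi(e)=0$, and suppose that $p=d\varphi_e$ does not vanish on $L_0$. Put $P=\{\varphi>0\}$. There is an open set $P_0\Subset P$ with the following property. If $s\ne e$ is sufficiently near $e$ and
\begin{equation}\label{eq:trace}
sS\cap P_0=S\cap P_0,\qquad sS^{-1}\cap P_0=S^{-1}\cap P_0,
\end{equation}
then $p|_{L_0}$ is a multiple of $\ell_v$ for a characteristic summand $v$, and $\log s\in\R v$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
For an open set $P'\subset P$, let $\fs(P')$ be the space of $\xi\in L$ whose \emph{right}-invariant fields annihilate the distributions $1_S$ and $1_{S^{-1}}$ on $P'$. As $\dim L<\infty$, we can choose $P_0\Subset P$ with $\fs(P_0)=\fs(P)=:\fs$.

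1. We show that~\eqref{eq:trace} implies $\log s\in\fs$ for small $s$, arguing as in Cartan's closed subgroup theorem. Otherwise there are solutions $s_k\to e$ with $s_k^{-1}=\exp\xi_k\exp\zeta_k$, where $\xi_k\in\fs$, the vectors $\zeta_k\neq0$ lie in a fixed complement of $\fs$, and both tend to $0$. For large $k$, both indicator functions take equal values at $w$ and $\exp(\zeta_k)w$ for almost all $w\in P_0$. Dividing the differences by $|\zeta_k|$, we find that a limit point of $\zeta_k/|\zeta_k|$ lies in $\fs(P_0)$. This is a contradiction.

2. It remains to describe $\fs$. Reversing the order if necessary, assume that $p$ is positive somewhere on $C$. The sets $S^{\pm1}\cap P$ are the supports of their indicator functions in $P$. So for $\xi\in\fs$ they are invariant under $y\mapsto\exp(t\xi)y$ as long as the trajectory stays in $P$. Apply this to $\exp(\rho t\xi)\exp(\rho u)$ and let $\rho\to0^+$. Lemma~\ref{lem:basic}(3) gives, for either sign,
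\[
u\in\pm C,\quad p(u)>0,\quad p(u+t\xi)>0\quad\Longrightarrow\quad u+t\xi\in\pm C.
\]
As $C$ contains no line, $p$ is injective on $\fs$. Suppose that $\fs=\R v$ with $p(v)=1$. Letting $t\to\infty$ gives $v\in C$. It also gives $p\ge0$ on $C$, since otherwise $v\in-C$. Letting $t\downarrow-p(u)$ gives $u-p(u)v\in C$ for $u\in C$. So $v$ is a summand and $\ell_v=p|_{L_0}$.

Let $u\in C_v$, and let $t,\rho>0$ be small. For $0\le\sigma\le t$ consider
\begin{multline*}
\exp(-\sigma v)\exp(\rho(u+v))\exp(tv)\\
=\exp\big(\rho\Ad(\exp(-\sigma v))(u+v)\big)\exp((t-\sigma)v).
\end{multline*}
These points lie in $P$, because both vector fields on the right increase $\varphi$ near $e$. The point with $\sigma=0$ is in $S$, hence so is the point with $\sigma=t$. Letting $\rho\to0$, we get $\Ad(\exp(-tv))(u+v)\in C\subset L_0$. Differentiation at $t=0$ gives $[v,u]\in L_0$.
\end{proof}

\begin{lemma}\label{lem:prop}
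If $h_n\in\Gamma$ converge to the identity uniformly on a nonempty open set, then they do so on every compact set.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:prop}]
It suffices to treat subsequences whose graphs converge, in the sense of Kuratowski, to a closed set $R\subset G\times G$. Let $U$ be the largest open set on which $h_n\to\mathrm{id}$ locally uniformly. Suppose that $F=G\setminus U$ is nonempty.

1. \emph{If $z\in\overline U$ and $R$ lies in the diagonal near $(z,z)$, then $z\in U$.} Indeed, $(z,z)\in R$. Take small closed balls $B\subset\Int B'$ centered at $z$. For large $n$ the connected set $h_n(B)$ meets $B$ and misses $\partial B'$. So it lies in $B'$, and $h_n\to\mathrm{id}$ uniformly on $B$.

2. By Bony's theorem and the Chow--Rashevskii theorem, $F$ has a normal $p$ that does not vanish on $L_0$. Conjugating by a translation, assume that it is based at $e$. Then $U$ contains a set $P$ as in Lemma~\ref{lem:trace}.

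Let $(x,x')\in R$ and $w\in U$, with all three points near $e$. Since the order is locally closed, $x\ll w$ implies $x'\le w$, and $x'\ll w$ implies $x\le w$. As $U$ is open, it follows that $x\le w\iff x'\le w$. Similarly, $w\le x\iff w\le x'$. For $x$ near $e$ we have $xP_0\subset P$, so $s=x^{-1}x'$ satisfies~\eqref{eq:trace}. By step~1 and Lemma~\ref{lem:trace}, there are a characteristic summand $v$, with $p|_{L_0}\in\R\ell_v$, and a small neighborhood $O$ of $e$ such that
\begin{equation}\label{eq:along}
\log(x^{-1}x')\in\R v\qquad\text{for }(x,x')\in R\cap(O\times O).
\end{equation}

The same reasoning applies to every normal at a point of $F\cap O$ that does not vanish on $L_0$. The summand it produces is proportional to $v$, by~\eqref{eq:along} and step~1. Hence all normals to $F$ in $O$ annihilate $C_v$. If $C_v$ generated $L$, then Bony's theorem would give $e\in\Int F$, which is false. So $v$ is integrable. In adapted coordinates, after shrinking $O$, condition~\eqref{eq:along} says that $m(x)=m(x')$.

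3. Reversing the order if necessary, assume $p(v)>0$. Then $U$ contains points $w\gg e$ arbitrarily near $e$. Fix one such that all $J(\tilde x,\tilde w)$, with $\tilde x$ near $e$ and $\tilde w$ near $w$, lie in a compact subset of $O$. Take $M_0$ as in Lemma~\ref{lem:wall}, with $\{0\}\times\overline{M_0}\subset\{z:z\ll w\}$, and fix $m_0\in M_0$.

Let $(x,x')\in R$ be near $(e,e)$, and choose $x_n\to x$ with $h_nx_n\to x'$. Let $z_n=(t(x_n),m_n)$, where $m_n\to m\in M_0$. For large $n$ we have $x_n\le z_n\le w$ and $x_n\not\ll z_n$. So $h_nz_n\in J(h_nx_n,h_nw)$, and~\eqref{eq:along} gives $m(h_nz_n)\to m$. Lemma~\ref{lem:wall}(1) now yields $t(h_nz_n)=t(h_nx_n)$. Therefore $h_nz_n\to(t(x'),m)$.

Apply this to the curves $\sigma\mapsto(t(x_n),m_0)\exp(\sigma u)$, where $u\in C_v$. Their images converge to a nondecreasing curve in the plaque of $x'$, of the form
\[
\sigma\mapsto(t(x),m_0)\exp(\sigma u)\exp(\theta(\sigma)v)
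\]
with $\theta$ smooth. Here $\theta_0=\theta(0)$ is the flow time of $v$ from $(t(x),m_0)$ to $(t(x'),m_0)$. The control of this curve lies in $C$, so $\Ad(\exp(-\theta_0v))u\in C+\R v$. The same argument for $h_n^{-1}:J(h_nx_n,h_nw)\to J(x_n,w)$ gives $\Ad(\exp\theta_0v)u\in C+\R v$. Thus $\theta_0$ belongs to the closed subgroup
\[
\{\theta\in\R:\Ad(\exp\theta v)(C+\R v)=C+\R v\}.
\]
This subgroup is discrete, because $v$ is not splitting. Hence $\theta_0=0$ and $x=x'$ whenever $(x,x')$ is close enough to $(e,e)$. By step~1, $e\in U$, a contradiction.
\end{proof}

To prove equicontinuity we need three lemmas on blow-ups. Let $N$ be a Carnot group with layers $V_1,V_2,\dots$, ordered by a cone, and let $\pi:N\to V_1$ be the canonical homomorphism. A \emph{bounded correspondence} is a closed set $R\subset N\times N$ such that both projections $R\to N$ are onto, the set $\{x^{-1}x':(x,x')\in R\}$ is bounded, and
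\[
x\ll y\Rightarrow x'\le y',\qquad x'\ll y'\Rightarrow x\le y\qquad\text{for }(x,x'),(y,y')\in R.
\]

\begin{lemma}\label{lem:carnot}
Let $N$ be ordered by a closed pointed convex cone $C$ spanning $V_1$. Let $Z$ be the span of the central summands of $C$. Then, on a bounded correspondence, $x^{-1}x'$ is constant modulo $\exp Z$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:carnot}]
An admissible curve from $x$ to $y$ has $\int|u|=O(|\pi(x^{-1}y)|)$. So $C$ is causal. The order is invariant under dilations, and hence closed. For $\ell\in V_1^*$ we write $\ell(x)$ for $\ell(\pi x)$.

1. \emph{Half-spaces.} The set $E=\{(a,b):a\le b\}$ lies in the Carnot group $N\times N$. It is invariant under the forward flows of the fields $(0,u)$ and $(-u,0)$, $u\in C$. The corresponding derivatives of $1_E$ are nonnegative measures, so $E$ has locally finite perimeter. Its rescaling at $(p,q)$ is $\{(a,b):\delta_\lambda(q^{-1}p)a\le b\}$. By the Ambrosio--Kleiner--Le Donne theorem, at almost every point, with normal $(-\mu,\ell)$, there are $p_k\in N$ such that
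\[
\{(a,b):p_ka\le b\}\to\{(a,b):\ell(b)\ge\mu(a)\}
\]
locally in measure. Consequently, if $a_k\to a$, then for large $k$
\begin{equation}\label{eq:half}
\ell(b)>\mu(a)\Rightarrow p_ka_k\ll b,\qquad \ell(b)<\mu(a)\Rightarrow p_ka_k\not\le b.
\end{equation}
For the first implication, test the convergence on a small closed ball of pairs $(\tilde a,\tilde b)$ near $(a,b)$ with $a\ll\tilde a$ and $\tilde b\ll b$. For the second, use a ball with $\tilde a\ll a$ and $b\ll\tilde b$.

After discarding a null set, all the forms $\ell$ that occur are nonnegative on $C$. Let $\mathcal N$ be the set of the nonzero ones, scaled to unit length. If $u\in V_1$ and $\ell(u)\ge0$ for all $\ell\in\mathcal N$, then the derivative of $1_E$ along $(0,u)$ is nonnegative. As $E$ is the closure of its interior, this gives $\exp u\in S$, so $u\in C$. Thus
\begin{equation}\label{eq:dual}
C=\{u\in V_1:\ell(u)\ge0\text{ for all }\ell\in\mathcal N\},
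\end{equation}
and $\mathcal N$ spans $V_1^*$.

Let $\ell\in\mathcal N$ and $(x,x'),(y,y')\in R$, with $\ell(x)<\ell(y)$. We claim that $\ell(x')\le\ell(y')$. Pick $g$ with $\ell(x)<\ell(g)<\ell(y)$, and put $w_k=gp_k$. By~\eqref{eq:half}, $w_k\ll y$ and $w_k\not\le x$ for large $k$. Choose $(w_k,w_kd_k)\in R$, and pass to a subsequence with $d_k\to d$. Then $w_kd_k\le y'$ and $w_kd_k\not\ll x'$. Now~\eqref{eq:half} gives $\ell(g^{-1}x')\le\mu(d)\le\ell(g^{-1}y')$, as claimed.

Hence $\phi_\ell(t)=\sup\{\ell(x'):(x,x')\in R,\ \ell(x)=t\}$ is nondecreasing, $\phi_\ell(t)-t$ is bounded, and $\ell(x')=\phi_\ell(\ell(x))$ whenever $\phi_\ell$ is continuous at $\ell(x)$.

2. \emph{Linear relations.} This step is a dual form of the classical argument with engaged rays~\cite{Al, NS}. Suppose that $\ell\in\mathcal N$ equals $\sum_{i=1}^kc_i\lambda_i$, where the $\lambda_i\in\mathcal N\setminus\{\ell\}$ are independent and $c_i\ne0$. Distinct elements of $\mathcal N$ are not proportional, so $k\ge2$. For almost all $(t_i)$ we have $\phi_\ell(\sum c_it_i)=\sum c_i\phi_{\lambda_i}(t_i)$. Applying $\partial_1\partial_2$ in the sense of distributions gives $\phi_\ell''=0$. So $\phi_\ell$ is a translation.

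Denote the remaining, finitely many, elements of $\mathcal N$ by $\ell_i$. For each there is $v_i\in V_1$ with $\ell_i(v_i)=1$ on which all other elements of $\mathcal N$ vanish. By~\eqref{eq:dual}, $v_i$ is a summand. Every extreme ray of $C$ other than the rays $\R_+v_i$ is annihilated by all $\ell_i$.

3. \emph{Extreme lines.} Let $\Omega$ be the dense set of $x$ such that each $\phi_{\ell_i}$ is continuous at $\ell_i(x)$. Let $x\in\Omega$ and $p\ll x\ll q$, and choose $(p,p'),(q,q')\in R$. Every $x'$ with $(x,x')\in R$ lies in $J(p',q')$, and $\pi(p'^{-1}q')\to0$ as $p,q\to x$. So $x'$ is unique; put $\Delta(x)=x^{-1}x'$. Since $R$ is closed, approximating $y$ by points $\gg y$ shows that $x\le y$ implies $x'\le y'$ on $\Omega$.

Let $u$ span an extreme ray, and let $x\in\Omega$. For all but countably many $t>0$, the point $y=x\exp(tu)$ lies in $\Omega$. By step~2, $\pi(x'^{-1}y')=\sigma u$ for some $\sigma$, and $\sigma-t$ is bounded. As $u$ is extreme, an admissible curve from $x'$ to $y'$ has its control in $\R_+u$. Therefore $y'=x'\exp(\sigma u)$, that is,
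\[
\Delta(y)=\exp(-tu)\Delta(x)\exp(tu)\exp((\sigma-t)u).
\]
The polynomial curve $\exp(-tu)\Delta(x)\exp(tu)$ is thus bounded for $t>0$, hence constant. The extreme rays span $V_1$, so $\Delta(x)$ is central for every $x\in\Omega$. It follows that $\Delta(y)=\Delta(x)\exp((\sigma-t)u)$, and that $\sigma=t$ unless $u$ is a multiple of a central $v_i$. In particular, $\phi_{\ell_i}$ is a translation when $v_i$ is not central.

Let $Z_0\subset Z$ be spanned by the central $v_i$. As an ordered group, $N=\exp Z_0\times\bar N$, where $\bar N$ is generated by the other extreme rays. The set $\Omega$ is the product of $\bar N$ and of co-countable subsets of the lines $\exp\R v_i\subset\exp Z_0$. Any two of its points are connected by moves of the above kind and their inverses. So the $\bar N$-component of $\Delta$ is a constant $c$.

Finally, let $(x,x')\in R$ be arbitrary, and take $p\ll x\ll q$ with $p,q\in\Omega$. The $\bar N$-components satisfy $\bar pc\le\bar x'\le\bar qc$. Letting $p,q\to x$ gives $\bar x'=\bar xc$.
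\end{proof}

\begin{lemma}\label{lem:vert}
Let $N$ be ordered by $C=C'+\R_+v$, where $C'$ is a closed pointed convex cone spanning $V_1$, and $v\ne0$ is a central vector in $V_\kappa$, $\kappa\ge2$. If $x^{-1}x'\in\exp\R v$ on a bounded correspondence $R$, then $x^{-1}x'$ is constant on $R$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:vert}]
Write $x+t$ for $x\exp(tv)$, and put
\[
Y=\{y: y+t\in\Int S\text{ and }y-t\notin S\text{ for all }t>0\}.
\]
We have $S=S'+\R_+$, where $S'$ is the semigroup of $C'$, and $\pi$ is proper on $S'$. Identify $N$ with $\bar N\times\R$ by a continuous section over $\bar N=N/\exp\R v$. Then $S$ is the epigraph of a lower semicontinuous function $\bar N\to(-\infty,\infty]$, which is finite on a nonempty open set. Its points of continuity are residual in that set, and above each of them lies a point of $Y$. By Baire's theorem the image of $Y$ generates $\bar N$. As $v$ is central, the group generated by $Y$ contains $[N,N]\supset\exp\R v$. So $Y$ generates $N$.

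Put $T(x)=\{t:(x,x+t)\in R\}$. For $y\in Y$, $t\in T(x)$ and $\tilde t\in T(xy+\sigma)$, the definition of a bounded correspondence gives
\[
\sigma>0\Rightarrow\sigma+\tilde t\ge t,\qquad \sigma<0\Rightarrow\sigma+\tilde t\le t.
\]
Since $xy$ is an arbitrary point of $N$, the set-valued function $\sigma\mapsto\sigma+T(z+\sigma)$ is nondecreasing for every $z$. Hence $T(z+\sigma)$ has one-sided limits $t^\pm(z)$ at $\sigma=0$, and
\[
T(x)\subset[t^-(xy),t^+(xy)].
\]
Replacing $x$ by $x+\sigma$ and letting $\sigma\downarrow0$, we get $t^+(x)=t^+(xy)$. As $Y$ generates $N$, the function $t^+$ is constant. Then $t^-$ and $T$ equal the same constant.
\end{proof}

\begin{lemma}\label{lem:blow}
Let $D_k\in GL(L)$ satisfy $D_kC=C$ and $D_k^{-1}\to0$. Suppose that the brackets $D_k[D_k^{-1}\cdot,D_k^{-1}\cdot]$ converge to the bracket of a Carnot group $N$, and that $(N,C)$ is as in Lemma~\ref{lem:carnot} or~\ref{lem:vert}. Identify $N$ with $L$ by its exponential map. Let $h_k\in\Gamma$ and a compact set $Q\subset L$ be such that, for every compact $B\subset L$ and all large $k$,
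\[
D_k\log(z^{-1}h_k^{\pm1}(z))\in Q\qquad\text{for }z\in\exp(D_k^{-1}B).
\]
Then, in the charts $D_k\circ\log$, a subsequence of the graphs of $h_k$ converges to a bounded correspondence on $N$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:blow}]
In the $k$-th chart, admissible curves are the solutions of $\dot x=\Psi_k(x)u$, $u\in C$. Here $\Psi_k(x)^{-1}=(1-e^{-\ad x})/\ad x$ is computed with the $k$-th bracket. So the $\Psi_k$, and with them the group laws, converge smoothly on compact sets to those of $N$. Take a Kuratowski limit $R$ of the graphs. It is closed, its projections are onto, and $x^{-1}x'\in Q$ on it.

Let $(x_k,h_kx_k)\to(x,x')$ and $(y_k,h_ky_k)\to(y,y')$, with $x\ll y$. Write $x^{-1}y=qs$, where $s\in S$ and $q$ is a point given by Krener's theorem. Vary the parameters of $q$, keeping a control for $s$ fixed. By the inverse function theorem, for large $k$ we obtain admissible curves from $x_k$ to $y_k$ inside a fixed compact set. Their images under $h_k$ also lie in a fixed compact set $B$, and they are admissible after reparametrization by Lemma~\ref{lem:basic}(4).

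There is a linear form $\theta$ with $\theta(\Psi(x)u)\ge2|u|$ for $x\in B$ and $u\in C$, where $\Psi=\lim\Psi_k$. Indeed, take a large multiple of a form on $V_1$ that is positive on $(C\cap V_1)\setminus\{0\}$, and in the case of Lemma~\ref{lem:vert} add a form equal to $2|v|$ at $v$. For large $k$, then, the controls of the image curves are bounded in $L^1$, and after reparametrization in $L^\infty$. A weak limit of these controls has values in $C$ and steers $x'$ to $y'$. So $x'\le y'$. The other implication follows by using $h_k^{-1}$.
\end{proof}

\begin{lemma}\label{lem:equi}
Some symmetric neighborhood of the identity in $\Gamma$ is equicontinuous on some ball $B(e,r)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:equi}]
Let $v_i$ be the integrable summands of unit length (there may be none), and let $A$ be their span. Put $\fh_i=\fh_{v_i}$ and $\fk=\bigcap\fh_i$. Since $v_i\in\fh_k$ for $k\ne i$,
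\[
L=A\oplus\fk,\qquad C=\textstyle\sum\R_+v_i+(C\cap\fk).
\]
Let $\Pi:L\to\fk$ be the projection along $A$. Choose subspaces $W_k$ with $L_0^k\cap\fk=W_1\oplus\dots\oplus W_k$. Give $W_k$ the weight $k$, and $A$ the weight $3/4$. Let $D_\delta$ multiply the component $X_w$ of weight $w$ by $\delta^{-w}$, and put $\|X\|=\max_w|X_w|^{1/w}$.

We have $D_\delta C=C$. By~\eqref{eq:filt}, the rescaled brackets with an element of $A$ tend to zero as $\delta\to0$. It follows that the rescaled brackets converge to the bracket of the Carnot algebra $\bigoplus L_0^k/L_0^{k-1}$. Its central summands are exactly the characteristic summands of $C$.

1. \emph{Choice of a jump.} Let $\mathcal W_\varepsilon$ consist of all $f\in\Gamma$ such that $f^{\pm1}$ move the points of a fixed compact neighborhood of $e$ by at most $\varepsilon$. By Lemma~\ref{lem:wall}(2), we can choose this neighborhood and a small ball $B(e,5r)$ inside it so that, for small $\varepsilon$, the elements of $\mathcal W_\varepsilon$ map the plaques of each $\fh_i$ in $B(e,5r)$ into plaques. Suppose that no $\mathcal W_\varepsilon$ is equicontinuous on $B(e,r)$.

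Fix a small $\varepsilon$ and a sequence $f_n\in\mathcal W_\varepsilon$ that is not equicontinuous there. Call a pair $(a,b)$ a \emph{jump} if, along a subsequence,
\[
f_n(x_n)\to a,\quad f_n(y_n)\to b,\quad x_n\in B(e,3r),\quad\dist(x_n,y_n)\to0.
\]
For $a\in B(e,2r)$, let $j(a)$ be the supremum of $\|\log(a^{-1}b)\|$ over the jumps $(a,b)$. Then $\sup j\to0$ as $\varepsilon\to0$, and $j$ is positive at some point of $B(e,r+\varepsilon)$.

We use the usual point-selection argument, with $\alpha=1/(9\dim L)$. Starting from that point, move from $a$ to a point of $B(a,j(a)^\alpha)$ where $j>2j(a)$, as long as one exists. The process stops, and the sum of the radii is $O((\sup j)^\alpha)$. We obtain a point $a$ with
\[
\delta:=j(a)>0,\qquad j\le2\delta\ \text{ on }B(a,\delta^\alpha)\subset B(e,2r).
\]

Take any jump $(a,b)$ at this point, with its sequences $x_n,y_n$. Let $g_n$ be the left translation by $y_nx_n^{-1}$, and put $h_n=f_ng_nf_n^{-1}$. For a fixed integer $q$ and $z_n\in B(a,\delta^\alpha)$, every limit point of $(z_n,h_n^qz_n)$ is a jump, since $g_n^q\to\mathrm{id}$. Take $n$ large and conjugate $h_n$ by the left translation by $f_n(x_n)$. We obtain $h\in\Gamma$ with
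\begin{equation}\label{eq:h}
\|\log(z^{-1}h^q(z))\|\le3\delta\qquad\text{for }z\in B(e,\delta^\alpha/2),\ |q|\le1/\delta.
\end{equation}
On this ball $h^{\pm1}$ map plaques into plaques. The point $h(e)=f_n(x_n)^{-1}f_n(y_n)$ is as close to $a^{-1}b$ as we wish.

From now on $\varepsilon$, and hence $\delta$, tends to zero along a sequence. We pass to subsequences without comment.

2. \emph{The jump has a component along an integrable summand.} Choose $b$ with $\|\log(a^{-1}b)\|\ge\delta/2$, and $h$ with $D_\delta(\log h(e)-\log(a^{-1}b))\to0$. Apply Lemma~\ref{lem:blow}. By~\eqref{eq:h}, the points $h^q(e)$ converge in the charts to a bounded sequence $\xi_q\in N$, with $\xi_0=e$, $\xi_1\ne e$ and $(\xi_q,\xi_{q+1})\in R$. Lemma~\ref{lem:carnot} gives $\xi_q=\xi_1^q$ modulo $\exp Z$. Boundedness forces $\xi_1\in\exp Z$. Thus $\xi_1=\exp\sum c_vv$, where the sum is over the characteristic summands of unit length.

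Let such a summand $v$ be nonintegrable; we show that $c_v=0$. We have $v\in W_1$. Put $E=\ker\ell_v\subset L_0$, and then extend $\ell_v$ by zero on $W_k$, $k\ge2$. So $c_v=\lim\delta^{-1}\ell_v(\log h(e))$. Let $\kappa$ be the least integer with $v\in E^\kappa$; then $2\le\kappa\le\dim L$. Choose $L=\bigoplus E_k$ with $E^k=E_1\oplus\dots\oplus E_k$ and $v\in E_\kappa$, and let $D'_\delta$ multiply $E_k$ by $\delta^{-k/\kappa}$. Then $D'_\delta C=C$. The rescaled brackets converge to those of a Carnot group as in Lemma~\ref{lem:vert}, where $v$ is central because $[v,E]\subset L_0\subset E^\kappa$.

Let $\|X\|\le3\delta$. The $L_0$-component of $X$ is $\ell_v(X)v$ plus a vector of $E$ of size $O(\delta^{3/4})$. For $k\ge2$, its $W_k$-component has size $O(\delta^k)$ and lies in $E^k+\R v$, by~\eqref{eq:filt}. Hence, uniformly in $X$,
\[
D'_\delta X=\delta^{-1}\ell_v(X)v+o(1).
\]
Also $\delta^{1/\kappa}=o(\delta^\alpha)$. So Lemmas~\ref{lem:blow} and~\ref{lem:vert} apply, and in the new charts $h$ converges to the translation by $\exp(c_vv)$. The orbit of $e$ under this translation is bounded by~\eqref{eq:h}, so $c_v=0$.

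Consequently $c_v\ne0$ for some integrable summand, say $v_1$. The $\fh_1$-plaques of $a$ and $b$ are therefore at a distance of order exactly $\delta^{3/4}$.

3. \emph{A jump along $v_1$ alone.} Replace $y_n$ by the point $\tilde y_n$ of its $\fh_1$-plaque that lies on the integral curve of $v_1$ through $x_n$. Then $f_n(\tilde y_n)$ lies in the $\fh_1$-plaque of $f_n(y_n)$, and in the $\fh_i$-plaque of $f_n(x_n)$ for $i\ne1$. Step~1 for the new jump gives $h$ satisfying~\eqref{eq:h} and
\[
\log h(e)=\sigma v_1+O(\delta),\qquad|\sigma|\asymp\delta^{3/4}.
\]
With $s=h(e)$, the map $z\mapsto s^{-1}h^{-1}(sz)$ has the same properties on a ball of half the radius, with $-\sigma$ in place of $\sigma$. So \emph{both signs of $\sigma$ are available}.

Put $\rho=\delta^{1/8}$. Then $\rho=o(\delta^\alpha)$, $\delta=o(|\sigma|\rho)$ and $|\sigma|\rho^2+\sigma^2=O(\delta)$. Let $y=\exp X\in S$ with $|X|=O(\rho)$. Then $h(e)^{-1}h(y)=\exp X^*$ also belongs to $S$. Let $d=O(|\sigma|)$ be the $A$-component of $\log(y^{-1}h(y))$. The Baker--Campbell--Hausdorff formula gives
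\begin{equation}\label{eq:bch}
X^*=X+(d-\sigma v_1)+\tfrac12[X,d+\sigma v_1]+O(\delta).
\end{equation}
If $X\in\fh_i$, then $X^*\in\fh_i$, because $h$ preserves plaques. In that case~\eqref{eq:bch} shows that the $v_i$-component of $d-\sigma v_1$ is $O(|\sigma|\rho)$.

4. \emph{The cone $C\cap\fk$.} Let $u\in C\cap\fk$ and $\lambda\in\fk$ satisfy $\langle\lambda,u\rangle=0$ and $\langle\lambda,\cdot\rangle\ge0$ on $C\cap\fk$. Then $u$ is the point of $C\cap\fk$ nearest to $u-\lambda$. Among the small vectors $X\in\fk$ with $\exp X\in S$, choose one nearest to $\rho(u-\lambda)$. As $\rho u$ is a competitor, Lemma~\ref{lem:basic}(3) gives $X/\rho\to u$. By step~3, the vector
\[
X^*=X+\sigma\rho\,(\Pi[u,v_1]+o(1))
\]
is another competitor. Therefore
\begin{align*}
0&\le|X^*-\rho(u-\lambda)|^2-|X-\rho(u-\lambda)|^2\\
&=2\sigma\rho^2\big(\langle\lambda,\Pi[u,v_1]\rangle+o(1)\big).
\end{align*}
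Using both signs of $\sigma$, we get $\langle\lambda,\Pi[v_1,u]\rangle=0$. By Bony's theorem, the flow of the linear field $u\mapsto\Pi[v_1,u]$ on $\fk$ preserves $C\cap\fk$. Since $\R v_1+\fk=\bigcap_{i\ne1}\fh_i$ is a subalgebra, this means that $\Ad(\exp\R v_1)$ preserves $(C\cap\fk)+\R v_1$.

5. \emph{The other integrable summands.} Let $i\ne1$ and $X=\rho v_i$. Then $X\in\fh_k$ for all $k\ne i$, and step~3 gives
\[
X^*=\rho'v_i+\sigma\rho\,(\Pi[v_i,v_1]+o(1)),\qquad\rho'=O(\rho).
\]
Let $\lambda\in L^*$ vanish at $v_i$ and be positive on $C_{v_i}\setminus\{0\}$. Choose a smooth first integral $T$ of the field $v_i$ near $e$, with $T(e)=0$ and $dT_e=\lambda$. It is nondecreasing on admissible curves near $e$, so
\[
0\le T(\exp X^*)=\sigma\rho\,\big(\lambda(\Pi[v_i,v_1])+o(1)\big).
\]
Using both signs again, we get $\lambda(\Pi[v_i,v_1])=0$. The forms $\lambda$ fill a nonempty open subset of the annihilator of $v_i$, so $\Pi[v_i,v_1]\in\R v_i\cap\fk=0$. Also $[v_1,v_i]\in\fh_k$ for $k\ne1,i$. Hence $[v_1,v_i]\in\R v_1+\R v_i$, and $\Ad(\exp\R v_1)$ preserves $\R_+v_i+\R v_1$.

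Steps 4 and 5 show that $v_1$ is splitting, contrary to the hypothesis.
\end{proof}

We can now prove that $\Gamma$ is locally compact. Take $\mathcal W_\varepsilon$ equicontinuous on $B(e,r)$, with $\varepsilon<r/2$. Any sequence in $\mathcal W_\varepsilon$ has a subsequence $f_n$ such that $f_n$ and $f_n^{-1}$ converge uniformly on $B(e,r)$. By equicontinuity, $f_k^{-1}f_n$ and $f_kf_n^{-1}$ tend to the identity uniformly on $B(e,r/2)$ as $k,n\to\infty$. By Lemma~\ref{lem:prop}, they do so on every compact set.

Let $Q\subset G$ be compact. The first convergence, with one large $k$ fixed, shows that the sets $f_n(Q)$ lie in a common compact set. The second then shows that $f_n$ is uniformly Cauchy on $Q$. The same holds for $f_n^{-1}$. So $f_n$ converges to a homeomorphism $f$, and $f_n^{-1}\to f^{-1}$. Since the order is locally closed, $f^{\pm1}$ map admissible curves to locally nondecreasing, hence nondecreasing, curves. Thus $f\in\Gamma$, and $\mathcal W_\varepsilon$ is compact. By the Montgomery--Zippin theorem, $\Gamma$ is a Lie group.

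We finish as in~\cite{KL}. The embedding $g\mapsto l_g$ of $G$ into $\Gamma$ by left translations is a continuous homomorphism, hence analytic. The induced map $G\to\Gamma/\Gamma_e$, where $\Gamma_e$ is the stabilizer of $e$, is an equivariant analytic bijection, hence a diffeomorphism. So $\Gamma$ acts analytically on $G$.

Let $f:G\to G'$ be an order isomorphism. By Lemma~\ref{lem:cont}, $\Phi(g)=f^{-1}l_gf$ is a continuous homomorphism $G'\to\Gamma$, so it is analytic. The bijection $g\mapsto f^{-1}(gf(e))=\Phi(g)(e)$ is then analytic and, by equivariance, has constant rank. Thus $f$ is an analytic diffeomorphism. By Lemma~\ref{lem:basic}(3), the cone field consists of the velocities of smooth nondecreasing curves, so $f$ preserves it.
\end{proof}

\begin{remark}
The hypothesis of Theorem~\ref{thm:main} holds for every causal cone if $L$ has no subalgebra of codimension one. It holds on every group if $C$ has no summand, or if $\dim L_0=2<\dim L$. It can hold even when all extreme rays are characteristic summands. Take the octant spanned by $X$, $Y$ and $[X,Y]$ in the Heisenberg algebra. The vector $[X,Y]$ is not integrable, while $X$ and $Y$ violate the last condition in~\eqref{eq:split}. So this order has only analytic automorphisms, unlike the octant order on $\R^3$.
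\end{remark}

\section{Isometries and the Converse Theorem}

\begin{definition}
A splitting vector $v$ is \emph{null} if $\nu(u+tv)=\nu(u)$ for all $u\in C$ and $t\ge0$, and the resulting function $\bar\nu(u+tv)=\nu(u)$ $(u\in C,\ t\in\R)$ on $C+\R v$ is invariant under $\Ad(\exp\R v)$.
\end{definition}

\begin{theorem}\label{thm:iso}
Let $(G,\tau)$ have no null splitting vector. Then its isometry group is a Lie group. Every isometry onto a connected Lie group with a chronometer is an analytic diffeomorphism preserving the cone fields and the anti-norms. This applies, for every group and every causal cone, whenever $\nu$ vanishes on the relative boundary of $C$.
\end{theorem}

\begin{proof}
We encode the anti-norm in a cone, as E.~Minguzzi does in~\cite{Mi}, but with two additional dimensions instead of one. On $\widehat G=G\times\R^2$ consider
\[
\widehat C=\{(u,z):u\in C,\ |z|\le\nu(u)\}.
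\]
This cone is closed, convex and pointed, and it spans $L_0\oplus\R^2$. It is causal, because admissible curves in $G$ with ends near $e$ stay near $e$ and have small length. We have $(x,z)\le(y,z')$ exactly when some admissible curve from $x$ to $y$ has length at least $|z'-z|$. By Lemmas~\ref{lem:cont} and~\ref{lem:basic}(4), an isometry preserves admissible curves up to reparametrization, together with their lengths. Hence a bijection $f$ is an isometry if and only if $f\times\mathrm{id}$ is an order isomorphism.

Suppose that $\widehat C$ has a splitting vector $\hat v$. The connected group $SO(2)$ permutes the finitely many unit summands of $\widehat C$, so it fixes $\hat v$ and $\ell_{\hat v}$. Thus $\hat v=(v,0)$, and $\R^2\subset\ker\ell_{\hat v}\subset\fh_{\hat v}$. Projecting to $L$, we see that $v$ is splitting for $C$. Since $\hat v$ is a summand, $\nu(u)=\nu(u-\ell_v(u)v)$ for $u\in C$. The invariance of $\widehat C+\R\hat v$ is the invariance of $\bar\nu$. So $v$ is null, a contradiction.

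Theorem~\ref{thm:main} therefore applies to $\widehat G$. The map $f\times\mathrm{id}$ is analytic and preserves the extended cone fields, so $f$ preserves the cones and the anti-norms. The maps $f\times\mathrm{id}$ in $\Aut(\widehat G,\le)$ form a closed subgroup, which is a Lie group.

Finally, if $\nu$ vanishes on the relative boundary of $C$ and $v$ is null, then $\nu(u)=\nu(u-\ell_v(u)v)=0$ for all $u\in C$. This is impossible for an anti-norm.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $v$ be a splitting vector.
\begin{enumerate}
\item There are nondifferentiable order isomorphisms between neighborhoods of $e$. If $v$ is null, they can be chosen to preserve $\tau$.
\item If $G$ is simply connected and $\fh_v$ is an ideal, such maps exist on all of $G$. Then $\Aut(G,\le)$ is not a Lie group, and if $v$ is null, neither is the isometry group.
\end{enumerate}
In particular, for simply connected nilpotent groups the hypotheses of Theorems~\ref{thm:main} and~\ref{thm:iso} are necessary and sufficient.
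\end{theorem}

\begin{proof}
The flow of $v$ acts on left-invariant fields by $\Ad(\exp(-tv))$. In adapted coordinates, the field $C+\R v$ is therefore the preimage under $dm$ of a cone field on $M$. A curve in the box is admissible exactly when $\dot t\ge0$ and $\dot m$ lies in this cone field. If $v$ is null, the length of the curve depends only on its $m$-component.

Let $\phi$ be an increasing bi-Lipschitz homeomorphism of $I$ that fixes $0$ and has a corner there. The map $(t,m)\mapsto(\phi(t),m)$ permutes the admissible curves in the box, and preserves their lengths if $v$ is null. Admissible curves joining points near $e$ do not leave the box. This proves (1).

Under the assumptions of (2), $G=H\rtimes\R$, where $H$ has Lie algebra $\fh_v$. Then $(t,m)\mapsto m\exp(tv)$ gives global adapted coordinates on $\R\times H$, and the construction is global. If the group in question were a Lie group, the end of the proof of Theorem~\ref{thm:main} would make all its elements analytic. For the last assertion, recall that a subalgebra of codimension one in a nilpotent Lie algebra is an ideal.
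\end{proof}

\begin{remark}
Isometries of connected nilpotent metric Lie groups are affine~\cite{KL}. In our theorems ``analytic'' cannot be replaced by ``affine'', even for a quadratic cone in the first layer of a Carnot group. Consider the product of the Heisenberg group and $\R$, with coordinates $(a,x,b,z)$ and horizontal fields $\partial_a$, $\partial_x+a\partial_z$, $\partial_b$. Let
\[
C=\{\dot a\ge0,\ \dot b\ge0,\ \dot x^2\le2\dot a\dot b\},\qquad\nu=(2\dot a\dot b-\dot x^2)^{1/2}.
\]
The map
\[
(a,x,b,z)\mapsto\Big(a,\ x+\frac{a^2}2,\ b+z+\frac{a^3}6,\ z+\frac{a^3}3\Big)
\]
preserves $da$, the form $dz-a\,dx$, and the restriction of $2\,da\,db-dx^2$ to the kernel of that form. So it is an isometry. It fixes $e$, and its differential at $e$ is the identity on $L_0$. The only affine map with these two properties is the identity.
\end{remark}

\section{Conclusion}

Unless the cone has a splitting vector, the causal order of a left-invariant intrinsic chronometer determines the topology, the analytic structure and the cone field of the group. Unless there is a null splitting vector, the chronometer determines all of these together with the anti-norm. No smoothness, strict convexity or global hyperbolicity is required.

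In the exceptional cases the geometry is locally a product with a line, and local rigidity always fails. Global rigidity fails as well when $G$ is simply connected and $\fh_v$ is an ideal. For the remaining cones with a splitting vector, we have not determined when the nonsmooth local maps extend to the whole group.

\begin{thebibliography}{99}

\bibitem{Al} A.\,D.~Alexandrov, \emph{A contribution to chronogeometry}, Canad. J. Math. \textbf{19} (1967), 1119--1128.

\bibitem{AKL} L.~Ambrosio, B.~Kleiner, E.~Le Donne, \emph{Rectifiability of sets of finite perimeter in Carnot groups: existence of a tangent hyperplane}, J. Geom. Anal. \textbf{19} (2009), 509--540.

\bibitem{AS} S.~Artstein-Avidan, B.\,A.~Slomka, \emph{Order isomorphisms in cones and a characterization of duality for ellipsoids}, Selecta Math. \textbf{18} (2012), 391--415.

\bibitem{Be} R.\,G.~Beden, \emph{Connected Lie groups with a left-invariant intrinsic chronometer}, arXiv:2611.30995.

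\bibitem{Ber} V.\,N.~Berestovskii, \emph{Homogeneous manifolds with intrinsic metric. I}, Siberian Math. J. \textbf{29} (1988), 887--897.

\bibitem{Bo} J.-M.~Bony, \emph{Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es}, Ann. Inst. Fourier \textbf{19} (1969), 277--304.

\bibitem{BPZ} S.~Borza, A.~Pinamonti, O.~Zoghlami, \emph{Constant mean curvature surfaces in the sub-Lorentzian Heisenberg group}, arXiv:2605.31397.

\bibitem{Br} M.~Braun, \emph{$p$-Harmonic gauge and the regularity of spacetime isometries}, arXiv:2611.29643.

\bibitem{FSSC} B.~Franchi, R.~Serapioni, F.~Serra Cassano, \emph{On the structure of finite perimeter sets in step 2 Carnot groups}, J. Geom. Anal. \textbf{13} (2003), 421--466.

\bibitem{GMW} M.~Grochowski, A.~Medvedev, B.~Warhurst, \emph{3-dimensional left-invariant sub-Lorentzian contact structures}, arXiv:1602.05091.

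\bibitem{Gu} A.\,K.~Guts, \emph{Mappings of an ordered Lobachevskii space}, Dokl. Akad. Nauk SSSR \textbf{215} (1974), 35--37.

\bibitem{HKM} S.\,W.~Hawking, A.\,R.~King, P.\,J.~McCarthy, \emph{A new topology for curved space-time which incorporates the causal, differential, and conformal structures}, J. Math. Phys. \textbf{17} (1976), 174--181.

\bibitem{HK} K.\,H.~Hofmann, L.~Kramer, \emph{Transitive actions of locally compact groups on locally contractible spaces}, J. Reine Angew. Math. \textbf{702} (2015), 227--243; arXiv:1301.5114.

\bibitem{KL} V.~Kivioja, E.~Le Donne, \emph{Isometries of nilpotent metric groups}, J. \'Ec. polytech. Math. \textbf{4} (2017), 473--482.

\bibitem{Kr} A.\,J.~Krener, \emph{A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems}, SIAM J. Control \textbf{12} (1974), 43--52.

\bibitem{LO} E.~Le Donne, A.~Ottazzi, \emph{Isometries of Carnot groups and sub-Finsler homogeneous manifolds}, J. Geom. Anal. \textbf{26} (2016), 330--345.

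\bibitem{Le} A.\,V.~Levichev, \emph{Left-invariant Lorentz order on the fundamental affine group}, Siberian Math. J. \textbf{28} (1987), 473--476.

\bibitem{Ma} D.\,B.~Malament, \emph{The class of continuous timelike curves determines the topology of spacetime}, J. Math. Phys. \textbf{18} (1977), 1399--1404.

\bibitem{Mi} E.~Minguzzi, \emph{Causality theory for closed cone structures with applications}, Rev. Math. Phys. \textbf{31} (2019), 1930001.

\bibitem{MZ} D.~Montgomery, L.~Zippin, \emph{Topological Transformation Groups}, Interscience, New York, 1955.

\bibitem{NS} W.~Noll, J.\,J.~Sch\"affer, \emph{Order-isomorphisms in affine spaces}, Ann. Mat. Pura Appl. \textbf{117} (1978), 243--262.

\bibitem{Ze} E.\,C.~Zeeman, \emph{Causality implies the Lorentz group}, J. Math. Phys. \textbf{5} (1964), 490--493.

\end{thebibliography}

\end{document}
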